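# Near-Optimal Hierarchical Decomposition of Arbitrary Multimodal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical decomposition describes multimodal data by uncorrelated latent blocks, one for each subset of modalities. With $M$ modalities there are $2^M-1$ candidate blocks, and an identifiable decomposition fits exactly only in special cases. We show that a nearly best-fitting decomposition can be found in polynomial time, for any number of modalities and without assuming that the model is even approximately correct. Each modality receives a budget on its effective dimension. If the budgets or the condition numbers are bounded, our algorithm comes within any fixed $\alpha>0$ of the largest attainable fraction of explained variance. For standardized modalities, its residual is within a factor $1+\alpha$ of the optimum, up to numerical tolerance. When dimensions are counted in the ordinary way, the additive guarantee holds with $O(\alpha^{-2})$ times as many factors, and it is NP-hard to achieve with no extra factors. We also obtain oracle inequalities for noisy samples. The main tool is a de Finetti theorem for exchangeable matrices whose error does not depend on the dimension.

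## 1 Introduction

When several modalities are recorded on the same subjects, a basic goal is to determine which sources of variation belong to which modalities. Early decompositions separated a joint part from individual parts (Lock et al., 2013). Later ones added factors shared by only some modalities (Gaynanova and Li, 2019; Yi et al., 2023; Prothero et al., 2024). Li, Yu and Zhou (2026) brought this idea to representation learning, with a model that has one latent block per subset of modalities and asks only that the blocks be uncorrelated.

Their recovery theory assumes that the hierarchy is given and correct. They list misspecification, and selection of the hierarchy when modalities are numerous, as open problems. Misspecification is in fact the usual situation. Their existence theorem puts no rank condition on the loadings, whereas their identifiability theorem requires full column rank. An exact decomposition with full column rank exists only if the projections onto the modalities' signal spaces commute (Proposition 1). The natural question is therefore how to find the *best* hierarchy for data that follow none.

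The statistical literature does not answer this question. Gaynanova and Li (2019) use a nonconvex factorization, Prothero et al. (2024) search through subsets, and Yi et al. (2023) assign a nuclear norm to each subset. Recent optimality results concern a common subspace in a correctly specified model (Agterberg, 2026; Song et al., 2026). One could instead jointly diagonalize the signal projections. The guarantee of He and Kressner (2024) for that task loses a factor of order $r^{3.5}M$ in norm, where $r$ is the latent dimension. More fundamentally, a guarantee that loses even a large constant factor is vacuous when the best hierarchy leaves a substantial share of the variance unexplained. The dimension-free orthogonalization theorem of de la Salle (2022) also addresses the nearly exact regime.

We give three sets of results. The first is a polynomial-time approximation scheme that optimizes over all sharing patterns and all block dimensions at once, together with a hardness result that explains the form of its guarantee. The second is the de Finetti theorem behind the scheme: a single fixed way of observing replicas makes the averages of *all* matrix-valued statistics predictable, with an error independent of the dimension. The third consists of oracle inequalities for noisy samples and a stability bound for the fitted sharing pattern.

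Several ingredients are borrowed. The relaxation is modeled on the symmetric extensions of Doherty et al. (2004). Rounding by conditioning follows Montanari (2008), Barak et al. (2011) and Brandão and Harrow (2013). We also use the "pretty good measurement" (Hausladen and Wootters, 1994) and the second-moment threshold of Kesten and Stigum (1966). Our contribution is to iterate the conditioning step on the measurement itself, which replaces the usual dimension-dependent entropy argument by a contraction.

Section 2 formulates the problem and gives the algorithm. Section 3 states the guarantees, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Method

**Notation.** We write $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $j$-th largest singular value is $\sigma_j(\cdot)$, the semidefinite order is $\preceq$, and $\lesssim$ hides constants. A *resolution* is a finite family of positive semidefinite $r\times r$ matrices that sum to $I$. Zero members are discarded when convenient. Running times count arithmetic operations and treat eigendecompositions as exact.

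### 2.1 Hierarchical Approximation of Multimodal Data

Consider the unrestricted factor model

$$x^{(m)}=f^{(m)}\big(A^{(m)}u+\epsilon^{(m)}\big),\qquad m\in[M]. \tag{1}$$

Here $u\in\mathbb R^r$ is centered with identity covariance, and the links $f^{(m)}$ are known and invertible. The loadings $A^{(m)}\in\mathbb R^{d_m\times r}$ are nonzero and otherwise arbitrary. Let $A\in\mathbb R^{d\times r}$ stack them, let $S_m=A^{(m)\top}A^{(m)}$, and let $P_m$ project onto the range of $S_m$.

A *hierarchical decomposition* is a family of centered random vectors $z_s\in\mathbb R^{r_s}$, indexed by the nonempty sets $s\subseteq[M]$ and defined jointly with $u$. Each has identity covariance, and distinct blocks are uncorrelated. The signal $A^{(m)}u$ is approximated by $\sum_{s\ni m}W_s^{(m)}z_s$. Put

$$V_s=\operatorname{Cov}(u,z_s),\qquad E_s=V_sV_s^\top,\qquad E_\emptyset=I-\sum_{s\neq\emptyset}E_s,\qquad F_m=\sum_{s\ni m}E_s .$$

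Since $E_\emptyset=\operatorname{Cov}(u-\sum_sV_sz_s)$, the family $E=(E_s)$ is a resolution. The least squares loadings are $W_s^{(m)}=A^{(m)}V_s$. The fraction of signal variance that they leave unexplained is the *misfit*

$$\eta(E)=\frac1{\|A\|_F^2}\sum_{m=1}^M\operatorname{tr}\big\{S_m(I-F_m)\big\}. \tag{2}$$

Conversely, every resolution indexed by subsets arises in this way. For any matrix $V$ with $r$ rows and $\|V\|\le1$, and an independent standard normal vector $u'$, the vector

$$z=V^\top u+(I-V^\top V)^{1/2}u' \tag{3}$$

has identity covariance and satisfies $\operatorname{Cov}(u,z)=V$. It suffices to factor $E_s=V_sV_s^\top$ and take $V=[V_s]_s$.

A single global block $z_{[M]}=u$ always has zero misfit, so the size of each modality's representation must be limited. Define the *effective dimension* of block $s$ as $\bar r_s=\operatorname{tr}E_s$. This is the sum of the squared canonical correlations between $z_s$ and $u$. It is at most $r_s$, with equality when $z_s$ is a linear function of $u$. Given positive integer budgets $k_m$, such as the marginal ranks, set

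$$\eta^*=\min\Big\{\eta(E):\sum_{s\ni m}\bar r_s\le k_m\ \ \forall m\Big\},\qquad \eta^{\dim}=\inf\Big\{\eta(E):\sum_{s\ni m}r_s\le k_m\ \ \forall m\Big\}.$$

We call a decomposition *admissible* if it meets the first set of constraints. Clearly $\eta^*\le\eta^{\dim}$. For $M=1$, both problems are solved by principal components.

**Proposition 1.** *Let $k_m=\operatorname{rank}A^{(m)}$. Then $\eta^*=0$ if and only if $P_1,\dots,P_M$ commute. In that case the unique minimizer is $E_s=\prod_{m\in s}P_m\prod_{m\notin s}(I-P_m)$.*

An exact decomposition with full column rank uses precisely $\operatorname{rank}A^{(m)}$ factors in modality $m$, so it forces commutation. This already fails for two scalar signals whose correlation lies strictly between 0 and 1. When such a decomposition does exist, our optimization problem recovers it.

### 2.2 Replica Relaxation

The problem defining $\eta^*$ is a semidefinite program with $2^M$ matrix variables. Checking its dual constraints is a matrix cube problem, which is NP-hard in general (see Ben-Tal and Nemirovski, 2002). We replace it by a program on $2t$ replicas of the latent space, $(\mathbb R^r)^{\otimes2t}$.

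Write $B_{[i]}$ for the matrix $B$ acting on replica $i$. Let $\operatorname{mar}(Z)$ be the partial trace of $Z$ onto the first replica, so that $\operatorname{tr}\{\operatorname{mar}(Z)B\}=\operatorname{tr}(ZB_{[1]})$. Call $Z$ *exchangeable* if it is unchanged by conjugation with permutations of the replicas. Over exchangeable symmetric matrices $R,R_1,\dots,R_M$, with $\tilde F_m=r\operatorname{mar}(R_m)$, we solve

$$\min\sum_m\operatorname{tr}\{S_m(I-\tilde F_m)\}\quad\text{subject to}\quad 0\preceq R_m\preceq R,\quad \operatorname{mar}(R)=I/r,\quad \operatorname{tr}\tilde F_m\le k_m. \tag{4}$$

An admissible $E$ gives a feasible point with $\tilde F_m=F_m$. Take $R=\sum_s(\bar r_s/r)(E_s/\bar r_s)^{\otimes2t}$, including $s=\emptyset$, and let $R_m$ be the same sum restricted to $s\ni m$. The value of (4) is therefore at most $\eta^*\|A\|_F^2$.

### 2.3 Rounding to a Hierarchical Decomposition

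Let $T=\operatorname{mar}(R)$. For a resolution $G=(G_a)$, put $p_a=\operatorname{tr}(TG_a)$. For a string $\omega=(\omega_1,\dots,\omega_t)$ of its indices, define

$$\Gamma_\omega=I^{\otimes t}\otimes G_{\omega_1}\otimes\cdots\otimes G_{\omega_t},\qquad G^+_\omega=T^{-1/2}\operatorname{mar}(R\Gamma_\omega)T^{-1/2}. \tag{5}$$

Because $\operatorname{mar}(R\Gamma_\omega)=\operatorname{mar}(\Gamma_\omega^{1/2}R\Gamma_\omega^{1/2})\succeq0$ and $\sum_\omega\Gamma_\omega=I$, the family $G^+$ is again a resolution.

To *prune* $G$, use Carathéodory's elimination to find weights $\nu_a\ge0$, at most $r^4$ of them nonzero, such that

$$\sum_a\nu_a\,G_a\otimes G_a/p_a=\sum_aG_a\otimes G_a/p_a, \tag{6}$$

and replace $G_a$ by $\nu_aG_a$. Applying $\operatorname{tr}(T\,\cdot)$ to the second factor in (6) shows that the result is a resolution.

> **Algorithm 1.** Replica rounding for hierarchical decomposition
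>
> **Input:** loadings $A$, budgets $k_m$, an integer $t\ge8$, and a tolerance $0<\delta\le t^{-1/2}$.
>
> 1. Find a feasible point of (4) whose value is within $\delta\|A\|_F^2$ of the optimum.
> 2. Set $G=\{(I\pm H_i)/(2h)\}_{i\le h}$, where $H_1,\dots,H_h$ is a Frobenius-orthonormal basis of the symmetric $r\times r$ matrices.
> 3. Repeat $\lceil\log_2(r^3/\delta)\rceil$ times: replace $G$ by $G^+$ and prune.
> 4. Form $G^+$ once more, and set $q_m(\omega)=\operatorname{tr}(R_m\Gamma_\omega)/\operatorname{tr}(R\Gamma_\omega)\in[0,1]$.
> 5. With $\vartheta$ uniform on $[0,1]$, set $\hat E_s=\sum_\omega\mathbb P_\vartheta\big(\{m:q_m(\omega)>\vartheta\}=s\big)\,G^+_\omega$.
>
> **Output:** the resolution $\hat E$, for which $\hat F_m=\sum_\omega q_m(\omega)G^+_\omega$.

The algorithm is deterministic, and each string contributes at most $M+1$ sharing patterns.

An optional *sampling step*, with an integer parameter $L$, controls the ordinary dimensions as well. Take spectral decompositions $\hat E_s=\sum_l\lambda_{sl}v_{sl}v_{sl}^\top$. Draw $Lr$ independent pairs $(v_j,s_j)$, each equal to $(v_{sl},s)$ with probability $\lambda_{sl}/r$. Let $V=L^{-1/2}[v_1,\dots,v_{Lr}]$, and obtain $\check V$ by reducing to one all singular values that exceed one. Define $z$ by (3) with $\check V$. Modality $m$ loads on the coordinates in $J_m=\{j:m\in s_j\}$, thinned uniformly at random to $Lk_m$ elements if there are more.

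## 3 Theoretical Analysis

### 3.1 Near-Optimal Fit

**Assumption 1.** For some $\kappa\ge1$ and all $m$, $k_m\|S_m\|_F^2\le\kappa(\operatorname{tr}S_m)^2$.

This assumption says nothing about the relations between modalities. It always holds with $\kappa=\max_mk_m$. It also holds, for budgets of any size, if $\sigma_1^2(A^{(m)})\le\kappa\,\sigma_{k_m}^2(A^{(m)})$ for all $m$.

We call the modalities *standardized* if $S_m=w_mP_m$ for some weights $w_m>0$ and $k_m=\operatorname{rank}P_m$. Whitening each signal, as in canonical correlation analysis, produces this form, and then $\kappa=1$.

**Theorem 1 (Approximation scheme).** *Let $\alpha\in(0,1)$ and $t=\lceil\kappa^2(9/\alpha)^4\rceil$. Under Assumption 1, Algorithm 1 runs in time polynomial in $d$, $r^t$ and $\log(1/\delta)$. Its output is admissible and has the following properties.*

1. *$\eta(\hat E)\le\eta^*+\alpha$.*
2. *If the modalities are standardized, then $\eta(\hat E)\le(1+\alpha)\eta^*+5\sqrt\delta$.*
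3. *With $L=\lceil16/\alpha^2\rceil$, the sampling step returns at most $Lr$ factors, of which modality $m$ uses at most $Lk_m$. The expected misfit is at most $\eta^*+2\alpha$.*

Neither $t$ nor $L$ depends on $M$ or $r$. Since $\eta^*\le\eta^{\dim}$, each bound also holds against every hierarchical model with at most $k_m$ factors in modality $m$, whatever its sharing pattern. The value of (4) certifies the quality of the fit. In particular, it can certify that no hierarchy within the budgets describes the data well.

The extra factors in part 3 cannot be removed entirely.

**Theorem 2 (Hardness without extra factors).** *It is NP-hard to distinguish $\eta^{\dim}=0$ from $\eta^{\dim}\ge10^{-5}$, even when every budget is at most 5, so that Assumption 1 holds with $\kappa=5$.*

### 3.2 A Dimension-Free de Finetti Theorem

Let $R\succeq0$ be exchangeable with trace one, and let $G$ be a resolution. A self-adjoint matrix with spectral decomposition $B=\sum_\beta\beta\,\Pi_\beta$ defines ordinary random variables $\xi_1,\dots,\xi_t,\omega$ through

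$$\mathbb P(\xi_1,\dots,\xi_t,\omega)=\operatorname{tr}\big\{R\,(\Pi_{\xi_1}\otimes\cdots\otimes\Pi_{\xi_t}\otimes G_{\omega_1}\otimes\cdots\otimes G_{\omega_t})\big\}. \tag{7}$$

Put $\bar\xi=t^{-1}\sum_i\xi_i$ and $D(B)=\frac12\mathbb E(\xi_1-\xi_2)^2$. Note that $D(B)\le2\operatorname{tr}(TB^2)$.

**Theorem 3 (One resolution predicts every average).** *Let $t\ge8$ and $\delta\in(0,1)$. Let $R\succeq0$ be an exchangeable matrix of trace one on $(\mathbb R^r)^{\otimes2t}$ or $(\mathbb C^r)^{\otimes2t}$, with $T=\operatorname{mar}(R)\succ0$. There is a resolution $G$ with at most $r^4$ members such that, for every self-adjoint $B$,*

$$\mathbb E\operatorname{Var}(\bar\xi\mid\omega)\le\frac4{\sqrt t}\,D(B)+\delta\operatorname{tr}(TB^2). \tag{8}$$

*In the real case with $T=I/r$, Steps 2 and 3 of Algorithm 1 compute such a $G$.*

To obtain the usual de Finetti form, put $\Sigma_\omega=\operatorname{mar}(R\Gamma_\omega)/\mathbb P(\omega)$. This matrix is positive semidefinite with trace one, and $\mathbb E(\bar\xi\mid\omega)=\operatorname{tr}(\Sigma_\omega B)$. Hence

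$$\operatorname{tr}(RB_{[1]}B_{[2]})-\mathbb E\{\operatorname{tr}(\Sigma_\omega B)\}^2=\mathbb E\operatorname{Var}(\bar\xi\mid\omega)-D(B)/t .$$

Taking $\delta=t^{-1/2}$ and polarizing gives, for all self-adjoint $B$ and $C$,

$$\big|\operatorname{tr}(RB_{[1]}C_{[2]})-\mathbb E\{\operatorname{tr}(\Sigma_\omega B)\operatorname{tr}(\Sigma_\omega C)\}\big|\le\frac9{\sqrt t}\sqrt{\operatorname{tr}(TB^2)\operatorname{tr}(TC^2)}. \tag{9}$$

For exchangeable random variables, dimension-free bounds are classical (Diaconis and Freedman, 1980). For matrices, Christandl et al. (2007) obtain an error of order $r^2/t$ in trace norm. Brandão and Harrow (2013) obtain $\sqrt{\log r/t}$ against local measurements. Those results cover more general tests than (9), but their errors grow with $r$ and scale with $\|B\|\|C\|$. For a projection of rank $k$ and $T=I/r$, matching (9) with the latter bound would take on the order of $(r/k)^2\log r$ replicas. We know of no earlier dimension-free bound of the form (9).

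Theorem 3 shows that the relaxation is accurate for each modality separately, whatever the objective.

**Theorem 4 (Accuracy of the relaxation).** *Starting from any feasible point of (4), Steps 2–5 return $\hat E$ such that, for every $m$,*

$$\operatorname{tr}\hat F_m=\operatorname{tr}\tilde F_m,\qquad \|\hat F_m-\tilde F_m\|_F\le3t^{-1/4}\sqrt{k_m}. \tag{10}$$

*Moreover, every orthogonal projection $P$ of rank $k_m$ satisfies*

$$\operatorname{tr}\{P(I-\hat F_m)\}\le(1+9t^{-1/4})\operatorname{tr}\{P(I-\tilde F_m)\}+3\sqrt\delta\,k_m. \tag{11}$$

In quantum information, the tuples $(F_1,\dots,F_M)$ generated by resolutions are called jointly measurable (Heinosaari et al., 2016). Theorem 4 approximates this convex set by a semidefinite program of polynomial size, uniformly in $r$ and $M$.

### 3.3 Recovery from Noisy Data

Suppose that we observe $n$ independent samples from (1) and invert the links. We take $r<d$ and the budgets as given. Following Li, Yu and Zhou (2026), we subtract $\hat\sigma^2I$ from the sample second-moment matrix, where $\hat\sigma^2$ is the mean of its $d-r$ smallest eigenvalues. Choose $\hat A\in\mathbb R^{d\times r}$ so that $\hat A\hat A^\top$ retains the positive parts of the $r$ leading eigenvalues of the result.

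**Assumption 2.** The vectors $u$ and $\epsilon/\sigma_\epsilon$ are independent, centered and isotropic, with bounded sub-Gaussian norms. In addition, $\sigma_1(A)\lesssim\sigma_r(A)$ and $\sigma_\epsilon\lesssim\sigma_r(A)$.

Let $\eta_{\rm st}$ and $\eta^*_{\rm st}$ denote the misfit and its optimum when each $A^{(m)}$ is replaced by $P_m$. Put

$$e_n=\sqrt{\frac{r+\log n}n}+\frac{\sigma_\epsilon}{\sigma_r(A)}\sqrt{\frac{d+\log n}n}.$$

**Theorem 5 (Oracle inequalities).** *Suppose that Assumptions 1 and 2 hold and $n\ge d+\log n$. Choose $t$ as in Theorem 1 and $\delta=\min(n^{-2},t^{-1/2})$. With probability $1-O(1/n)$, the following hold after an orthogonal change of the latent coordinates.*

1. *With input $\hat A$, Algorithm 1 gives $\eta(\hat E)\le(\sqrt{\eta^*}+Ce_n)^2+\alpha$.*
2. *Suppose also that $k_m=\operatorname{rank}A^{(m)}$ and that the nonzero singular values of all the $A^{(m)}$ have the same order. Let $\hat P_m$ project onto the $k_m$ leading right singular vectors of $\hat A^{(m)}$. With input $(\hat P_m)$, the algorithm gives*
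$$\eta_{\rm st}(\hat E)\le(1+\alpha)\big(\sqrt{\eta^*_{\rm st}}+Ce_n\big)^2.$$

*The misfits are evaluated at the true loadings, and $C$ depends only on the implied constants in the hypotheses.*

The quantity $e_n$ is the relative Frobenius rate that Li, Yu and Zhou (2026) prove for a known and correct hierarchy. Here the hierarchy is unknown and need not exist. If it does exist, part 2 gives a misfit of order $e_n^2$ with $\alpha$ held fixed.

A small misfit also determines the sharing pattern approximately.

**Proposition 2.** *Let $k_m=\operatorname{rank}A^{(m)}$ and $w_m=\sigma_{k_m}^2(A^{(m)})$. For admissible $E$ and $E'$, the nonnegative array $\pi(s,s')=\operatorname{tr}(E_sE'_{s'})$ has margins $(\bar r_s)$ and $(\bar r'_{s'})$, and*

$$\sum_{s,s'}\pi(s,s')\sum_{m\in s\triangle s'}w_m\le4\{\eta(E)+\eta(E')\}\|A\|_F^2 .$$

Thus the block dimensions of two good fits are close in transport distance. If an identifiable hierarchy is correct and $\eta_{\rm st}(\hat E)\sum_mk_m<1/8$, then rounding the fitted effective dimensions to the nearest integers recovers every $r_s$.

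## 4 Discussion

Hierarchical decompositions can be selected near-optimally for data that need not follow the model, despite the exponential number of candidate blocks. The reason is that a number of replicas depending only on the accuracy and on $\kappa$ captures all sharing patterns at once.

The results have limits. The exponent $O(\kappa^2/\alpha^4)$ is large, so they establish tractability without providing a practical solver, and we report no experiments. The multiplicative guarantee covers standardized modalities and effective dimensions only. The fitted loadings need not have full column rank, and Proposition 2 takes the place of exact identifiability. We do not know whether the factor $L$ must grow as $\alpha\to0$, or whether the rate $t^{-1/2}$ in Theorem 3 is optimal. Finally, the links are held fixed throughout.

## Supplementary Material

### S1 Proof of Theorem 3

**The correlation operator.** On the real vector space of self-adjoint matrices, use the inner product $\langle X,Y\rangle=\operatorname{tr}(T^{1/2}XT^{1/2}Y)$. The Cauchy–Schwarz inequality gives $\langle X,X\rangle\le\operatorname{tr}(TX^2)$. Define

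$$\Phi X=T^{-1/2}\operatorname{mar}(RX_{[2]})T^{-1/2},\qquad\text{so that}\qquad\langle Y,\Phi X\rangle=\operatorname{tr}(RY_{[1]}X_{[2]}).$$

Exchangeability makes $\Phi$ self-adjoint. It preserves positive semidefiniteness and fixes $I$, so it does not increase the spectral norm. Its eigenvalues therefore lie in $[-1,1]$. From (7),

$$D(B)=\operatorname{tr}(TB^2)-\langle B,\Phi B\rangle\ge\langle B,(1-\Phi)B\rangle,\qquad \mathbb E\bar\xi^2=\langle B,\Phi B\rangle+D(B)/t. \tag{12}$$

**The cost of representing a matrix.** For a resolution $G$, let

$$c_G(X)=\min\Big\{\sum_ap_ab_a^2:\ \sum_ab_aG_a=X,\ b_a\in\mathbb R\Big\},$$

with value $\infty$ if there is no such representation. Least squares duality gives

$$c_G(X)=\sup_Y\Big\{2\langle X,Y\rangle-\sum_a\langle G_a,Y\rangle^2/p_a\Big\}.$$

So $c_G$ depends on $G$ only through $\sum_aG_a\otimes G_a/p_a$. By (6), pruning leaves it unchanged.

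Let $b$ attain $c_G(X)$, and put $b^+(\omega)=t^{-1}\sum_ib_{\omega_i}$. Then $\sum_\omega b^+(\omega)\Gamma_\omega=t^{-1}\sum_{i>t}X_{[i]}$. Each $\omega_i$ has law $(p_a)$, and $\mathbb E(b_{\omega_i}b_{\omega_j})=\langle X,\Phi X\rangle$ for $i\ne j$. By exchangeability,

$$\sum_\omega b^+(\omega)G^+_\omega=\Phi X,\qquad \mathbb E(\bar\xi\,b^+)=\langle B,\Phi X\rangle,\qquad \mathbb E(b^+)^2=\frac{c_G(X)}t+\frac{t-1}t\langle X,\Phi X\rangle. \tag{13}$$

Since $\operatorname{tr}(TG^+_\omega)=\mathbb P(\omega)$, the first and third identities yield

$$c_{G^+}(\Phi X)\le\frac{c_G(X)}t+\frac{t-1}t\langle X,\Phi X\rangle. \tag{14}$$

**Contraction.** Put $\theta=\sqrt{2/t}\le1/2$. Let $\mathcal L$ be the span of the eigenvectors of $\Phi$ with eigenvalues at least $\theta$. For $\lambda\ge\theta$, define

$$g(\lambda)=\frac{(t-1)\lambda}{t\lambda^2-1},\qquad\text{which satisfies}\qquad g(\lambda)=\frac{g(\lambda)}{t\lambda^2}+\frac{t-1}{t\lambda}.$$

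Suppose that, for some $\gamma\ge0$,

$$c_G(X)\le\langle X,g(\Phi)X\rangle+\gamma\langle X,X\rangle\qquad\text{for all }X\in\mathcal L. \tag{15}$$

For $X\in\mathcal L$, apply (14) to $\Phi^{-1}X\in\mathcal L$. The resulting bound on $c_{G^+}(X)$ is a quadratic form that is diagonal in the eigenbasis of $\Phi$, with coefficients

$$\frac{g(\lambda)+\gamma}{t\lambda^2}+\frac{t-1}{t\lambda}=g(\lambda)+\frac\gamma{t\lambda^2}\le g(\lambda)+\frac\gamma2 .$$

Hence $G^+$ satisfies (15) with $\gamma/2$, and so does its pruned version.

Any resolution that spans the self-adjoint matrices satisfies (15) with some finite $\gamma$. Finitely many updates therefore give $\gamma\le\delta$. For $T=I/r$ and the resolution in Step 2, represent $X=\sum_i\beta_iH_i$ by $b_{i,\pm}=\pm h\beta_i$. The cost is $h\|X\|_F^2\le r^3\langle X,X\rangle$. We may thus start with $\gamma=r^3$, and the number of updates in Step 3 suffices.

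**Prediction.** Take $G$ satisfying (15) with $\gamma\le\delta$. Write $B=X+Y$ with $X\in\mathcal L$ and $Y\perp\mathcal L$, and form $b^+$ from $X$. Since $b^+$ is a function of $\omega$, (12) and (13) give

$$\mathbb E\operatorname{Var}(\bar\xi\mid\omega)\le\mathbb E(\bar\xi-b^+)^2=\frac{D(B)}t+\langle Y,\Phi Y\rangle+\frac{c_G(X)-\langle X,\Phi X\rangle}t .$$

For $\lambda<\theta$, we have $\lambda\le2\theta(1-\lambda)$ because $\theta\le1/2$. For $\theta\le\lambda\le1$, we have $t\lambda^2-1\ge t\lambda^2/2$, so

$$\frac{g(\lambda)-\lambda}t=\frac{\lambda(1-\lambda^2)}{t\lambda^2-1}\le\frac{4(1-\lambda)}{t\lambda}\le2\theta(1-\lambda).$$

It follows that

$$\mathbb E\operatorname{Var}(\bar\xi\mid\omega)\le D(B)/t+2\theta\langle B,(1-\Phi)B\rangle+\delta\langle B,B\rangle .$$

Now (12) and $1/t+2\theta\le4/\sqrt t$ prove (8). ∎

### S2 Proof of Theorem 4

Here $T=I/r$. First, $\operatorname{tr}\hat F_m=r\sum_\omega\operatorname{tr}(R_m\Gamma_\omega)=\operatorname{tr}\tilde F_m$.

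Fix $m$ and a symmetric matrix $B$. Extend the law (7) by a variable $\chi\in\{0,1\}$, using $R_m$ in place of $R$ on $\{\chi=1\}$ and $R-R_m$ on $\{\chi=0\}$. This is a probability law because $0\preceq R_m\preceq R$. It satisfies $\mathbb E(\chi\mid\omega)=q_m(\omega)$ and $\mathbb E\chi\le k_m/r$. Moreover,

$$r\,\mathbb E(\chi\bar\xi)=\operatorname{tr}(B\tilde F_m),\qquad r\,\mathbb E\{\chi\,\mathbb E(\bar\xi\mid\omega)\}=\sum_\omega q_m(\omega)\operatorname{tr}(BG^+_\omega)=\operatorname{tr}(B\hat F_m).$$

With $\zeta=\bar\xi-\mathbb E(\bar\xi\mid\omega)$, we obtain

$$\operatorname{tr}\{B(\tilde F_m-\hat F_m)\}=r\,\mathbb E(\chi\zeta). \tag{16}$$

Theorem 3 and $\delta\le t^{-1/2}$ give $\mathbb E\zeta^2\le9t^{-1/2}\|B\|_F^2/r$. By Cauchy–Schwarz, (16) is at most $3t^{-1/4}\sqrt{k_m}\|B\|_F$. The choice $B=\tilde F_m-\hat F_m$ proves (10).

For (11), take $B=P$, so that each $\xi_i$ is 0 or 1. Let $a=\operatorname{tr}\{P(I-\tilde F_m)\}\in[0,k_m]$. The budget implies $\operatorname{tr}\{(I-P)\tilde F_m\}\le a$. Hence

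$$\mathbb P(\xi_i\ne\chi)=\frac{a+\operatorname{tr}\{(I-P)\tilde F_m\}}r\le\frac{2a}r .$$

This gives $D(P)=\frac12\mathbb P(\xi_1\ne\xi_2)\le2a/r$ and $\mathbb E(\chi-\bar\xi)^2\le2a/r$. By Theorem 3, $v:=r\,\mathbb E\zeta^2\le8at^{-1/2}+\delta k_m$. Since $\mathbb E(\bar\xi\zeta)=\mathbb E\zeta^2$,

$$r\,\mathbb E(\chi\zeta)=v+r\,\mathbb E\{(\chi-\bar\xi)\zeta\}\le v+\sqrt{2av}\le(8t^{-1/2}+4t^{-1/4})a+(\delta+\sqrt{2\delta})k_m .$$

For $t\ge8$, the last expression is at most $9t^{-1/4}a+3\sqrt\delta\,k_m$. Together with (16), this proves (11). ∎

### S3 Proof of Theorem 1

**Running time.** The feasible set of (4) is bounded. Within its affine hull, it contains a ball of radius $(2r)^{-O(t)}$ around $R=I/r^{2t}$, $R_m=R/(2r)$. The ellipsoid method therefore performs Step 1 in the stated time (Grötschel et al., 1988). Each update and pruning involves $r^{O(t)}$ matrices of order at most $r^{2t}$. Since $M\le d$, the remaining steps also take polynomial time.

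**Parts 1 and 2.** Admissibility follows from (10). Step 1 ensures

$$\sum_m\operatorname{tr}\{S_m(I-\tilde F_m)\}\le(\eta^*+\delta)\|A\|_F^2 .$$

By (10) and Assumption 1,

$$\operatorname{tr}\{S_m(\tilde F_m-\hat F_m)\}\le3t^{-1/4}\sqrt{k_m}\|S_m\|_F\le(\alpha/3)\operatorname{tr}S_m. \tag{17}$$

Summing over $m$ and using $\delta\le\alpha^2/81$ proves part 1. In the standardized case, apply (11) to $P_m$, multiply by $w_m$ and sum. Since $\sum_mw_mk_m=\|A\|_F^2$, this gives $\eta(\hat E)\le(1+\alpha)(\eta^*+\delta)+3\sqrt\delta$, which proves part 2.

**Part 3.** The $v_j$ are independent unit vectors with $\mathbb E(v_jv_j^\top)=I/r$. Hence $\mathbb E(VV^\top)=I$ and $\mathbb E(VV^\top-I)^2\preceq I/L$. Also $(V-\check V)(V-\check V)^\top\preceq(VV^\top-I)^2$, by comparing singular values. Therefore

$$\mathbb E\|A^{(m)}V\|_F^2=\operatorname{tr}S_m,\qquad \mathbb E\|A^{(m)}(V-\check V)\|_F^2\le\operatorname{tr}S_m/L. \tag{18}$$

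Let $J'_m$ be the thinned set, and let a subscript select columns. Before thinning, $\mathbb E\|A^{(m)}V_{J_m}\|_F^2=\operatorname{tr}(S_m\hat F_m)$. Put $K=Lk_m$ and condition on a draw $(v_j,s_j)$ with $m\in s_j$. The number $N$ of other members of $J_m$ is binomial, with mean and variance at most $K$. So $j$ is removed with probability at most

$$\mathbb E(N+1-K)_+/K\le(1+\sqrt K)/K\le2/\sqrt L .$$

Thus $\mathbb E\|A^{(m)}V_{J'_m}\|_F^2\ge\operatorname{tr}(S_m\hat F_m)-2\operatorname{tr}S_m/\sqrt L$. The variance explained in modality $m$ is

$$\|A^{(m)}\check V_{J'_m}\|_F^2\ge\|A^{(m)}V_{J'_m}\|_F^2-2\|A^{(m)}V\|_F\,\|A^{(m)}(V-\check V)\|_F .$$

By (18) and Cauchy–Schwarz, its expectation is at least $\operatorname{tr}(S_m\hat F_m)-4\operatorname{tr}S_m/\sqrt L$. Summing over $m$ and using $4/\sqrt L\le\alpha$ completes the proof. ∎

### S4 Proof of Theorem 2

Consider formulas in conjunctive normal form with three distinct variables in each clause. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a tenth of the clauses (Håstad, 2001).

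Take such a formula with $c$ clauses. Give each variable its own coordinate plane in $\mathbb R^r$, and represent its two literals by the unit vectors $(1,0)$ and $(3/5,4/5)$ in that plane. Each clause contributes four modalities:

- For each of its three variables, there is a modality whose two rows form an orthonormal basis of that variable's plane. Its budget is 2.
- There is one modality whose single row $y$ is the sum of the clause's three literal vectors. Its budget is 5.

Thus $\|A\|_F^2=9c$.

If the formula is satisfiable, choose in each plane an orthonormal basis containing the true literal. Every $y$ is then a combination of at most five basis vectors, so $\eta^{\dim}=0$.

Now suppose that every assignment violates at least $c/10$ clauses. Take any decomposition within the ordinary budgets. Identify $a\in\mathbb R^r$ with the random variable $a^\top u$. The coordinates $z_j$ are orthonormal in $L^2$. The residual variance of a modality is the sum of the squared distances from its rows to the span of its factors.

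Call a variable *regular* if one of its plane modalities has residual at most $1/900$. For a regular variable $i$, fix such a modality, and let $Q_i$ project onto the span of its factors. There must be exactly two factors, and each has squared projection at least $1-1/900$ on plane $i$. Distinct regular variables therefore use disjoint pairs of factors. Each literal $a$ of variable $i$ satisfies $\|a-Q_ia\|\le1/30$.

Call such a literal *aligned* if one of the two coordinates of $Q_ia$ has absolute value at most $1/5$. The two literals $a,a'$ of a variable cannot both be aligned. Indeed, $\langle Q_ia,Q_ia'\rangle$ is within $1/900$ of $3/5$. If the same coordinate were small for both, its absolute value would exceed $0.9$. If different coordinates were small, its absolute value would be at most $2/5$.

Choose an assignment that makes all aligned literals true, and consider a violated clause. If it contains a variable that is not regular, one of its own plane modalities has residual above $1/900$. Otherwise, the sum of its three projected literals has six coordinates exceeding $1/5$ in absolute value. This sum is at distance at least $1/5$ from the span of any five factors, and it is within $1/10$ of $y$. The residual of $y$ is then at least $1/100$.

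Each violated clause thus contributes at least $1/900$. The misfit is at least $1/81000>10^{-5}$. ∎

### S5 Proof of Theorem 5

We use two published facts.

- For $n\gtrsim p+\log n$ independent isotropic vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, the sample second-moment matrix is within $C\sqrt{(p+\log n)/n}$ of $I$ in spectral norm, with probability at least $1-2/n$ (Vershynin, 2018, Theorem 4.6.1).
- For $A,\hat A\in\mathbb R^{d\times r}$, some orthogonal matrix $O$ satisfies $\|\hat A-AO\|_F^2\le\|\hat A\hat A^\top-AA^\top\|_F^2/\{2(\sqrt2-1)\sigma_r^2(A)\}$ (Tu et al., 2016, Lemma 5.4).

Apply the first fact to $u$ and to $(u,\epsilon/\sigma_\epsilon)$. The sample second-moment matrix is then within $\Delta\lesssim\sigma_r^2(A)e_n$ of $AA^\top+\sigma_\epsilon^2I$. By Weyl's inequality, $|\hat\sigma^2-\sigma_\epsilon^2|\le\Delta$, and every eigenvalue discarded in forming $\hat A$ has absolute value at most $2\Delta$. Hence $\|\hat A\hat A^\top-AA^\top\|_F\le4\sqrt{2r}\,\Delta$. Replace $(A,u)$ by $(AO,O^\top u)$. The second fact gives

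$$\|\hat A-A\|_F\lesssim\sqrt r\,\sigma_r(A)e_n\le e_n\|A\|_F .$$

For matrices $0\preceq F_m\preceq I$, the seminorm

$$N_F(Z)=\Big\{\sum_m\|Z^{(m)}(I-F_m)^{1/2}\|_F^2\Big\}^{1/2}$$

is at most $\|Z\|_F$. Let $F^*$ come from an optimal decomposition for $A$. The feasible set of (4) does not depend on the loadings, so

$$N_{\tilde F}(A)\le N_{\tilde F}(\hat A)+\|\hat A-A\|_F\le N_{F^*}(A)+2\|\hat A-A\|_F+\sqrt\delta\,\|\hat A\|_F\le(\sqrt{\eta^*}+Ce_n)\|A\|_F. \tag{19}$$

Theorem 4 holds at every feasible point, so (17) applies with the true $S_m$. This proves part 1.

For part 2, optimality of the truncated singular value decomposition gives $\|A^{(m)}(I-\hat P_m)\|_F\le2\|\hat A^{(m)}-A^{(m)}\|_F$. Consequently,

$$\|\hat P_m-P_m\|_F^2=2\|P_m(I-\hat P_m)\|_F^2\le8\|\hat A^{(m)}-A^{(m)}\|_F^2/\sigma^2_{k_m}(A^{(m)}).$$

The sum over $m$ is $O(e_n^2\sum_mk_m)$. Thus (19) holds with the projections in place of the loadings. Apply (11), and absorb the term $3\sqrt\delta\le3e_n^2$ into the constant $C$. ∎

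### S6 Proofs of Propositions 1 and 2

**Proposition 1.** Zero misfit forces $(I-F_m)P_m=0$, so $F_m\succeq P_m$. The budget then gives $F_m=P_m$. Hence $E_s\preceq P_m$ for $m\in s$, and $E_s\preceq I-P_m$ for $m\notin s$. Distinct $E_s$ therefore have orthogonal ranges. Since they sum to $I$, they are projections. It follows that the $P_m$ commute and that $E_s$ has the stated form. Conversely, for commuting $P_m$, the stated family is a resolution with $F_m=P_m$. ∎

**Proposition 2.** The margins are correct because both families sum to $I$. Fix $m$, and put $a=\operatorname{tr}\{P_m(I-F_m)\}$ and $a'=\operatorname{tr}\{P_m(I-F'_m)\}$. The budget gives $\operatorname{tr}\{(I-P_m)F_m\}\le a$. Inserting $I=(I-P_m)+P_m$ between the two factors below, we obtain

$$\sum_{s\ni m,\ s'\not\ni m}\pi(s,s')=\|F_m^{1/2}(I-F'_m)^{1/2}\|_F^2\le(\sqrt a+\sqrt{a'})^2\le2(a+a').$$

The same bound holds with $E$ and $E'$ exchanged. Multiply by $w_m$, use $w_mP_m\preceq S_m$, and sum over $m$. ∎

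## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

Ben-Tal, A. and Nemirovski, A. (2002). On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.* 12.

Brandão, F. and Harrow, A. (2013). Quantum de Finetti theorems under local measurements with applications. *STOC*.

Christandl, M., König, R., Mitchison, G. and Renner, R. (2007). One-and-a-half quantum de Finetti theorems. *Comm. Math. Phys.* 273.

de la Salle, M. (2022). Orthogonalization of positive operator valued measures. arXiv:2103.14126.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Doherty, A., Parrilo, P. and Spedalieri, F. (2004). Complete family of separability criteria. *Phys. Rev. A* 69.

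Gaynanova, I. and Li, G. (2019). Structural learning and integrative decomposition of multi-view data. *Biometrics* 75.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Håstad, J. (2001). Some optimal inapproximability results. *J. ACM* 48.

Hausladen, P. and Wootters, W. (1994). A "pretty good" measurement for distinguishing quantum states. *J. Mod. Opt.* 41.

He, H. and Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. *SIAM J. Matrix Anal. Appl.* 45.

Heinosaari, T., Miyadera, T. and Ziman, M. (2016). An invitation to quantum incompatibility. *J. Phys. A* 49.

Kesten, H. and Stigum, B. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.

Li, H., Yu, J. and Zhou, D. (2026). Hierarchical contrastive learning for multimodal data. arXiv:2604.05462.

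Lock, E., Hoadley, K., Marron, J. and Nobel, A. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Prothero, J. et al. (2024). Data integration via analysis of subspaces (DIVAS). *TEST* 33.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yi, S., Wong, R. and Gaynanova, I. (2023). Hierarchical nuclear norm penalization for multi-view data integration. *Biometrics* 79.
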